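\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Rc}{\mathcal R}
\newcommand{\LP}{\mathcal L_P}
\newcommand{\ws}{w_\star}
\newcommand{\gmax}{\gamma_{u_{\max}}}
\newcommand{\sapph}{\texttt{SAPPHIRE}}

\title{\textbf{Recentering at the Optimum: A Short Proof of Global Linear Convergence for SAPPHIRE}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \sapph{} algorithm of Sun, Frangella, and Udell solves regularized empirical risk minimization problems by combining preconditioning, variance reduction, and proximal steps. Existing proofs that such methods converge linearly in objective value must control the correlation between the gradient error and the iterate it produces. We give a proof in which this correlation never appears. After one linear term is moved from the loss to the regularizer, both are minimized at the solution. A single proximal inequality then reduces the analysis to that of unregularized \texttt{SVRG}. We recover the global linear convergence theorem for \sapph{} with its full range of step sizes and batch sizes, the same query complexity, and a slightly smaller contraction factor. Like the original proof, ours uses averaged snapshots and needs the preconditioner not to increase within an epoch. The original statement omits the latter condition, and we show by example that it is false for unrestricted updates.
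\end{abstract}

\section{Introduction}

Many large statistical models are fitted by solving
\begin{equation}\tag{rERM}\label{eq:rerm}
\min_{w\in\R^p}\ \Rc(w):=L(w)+r(w),\qquad L(w):=\frac1n\sum_{i=1}^n\ell_i(w),
\end{equation}
with smooth convex losses $\ell_i$ and a convex regularizer $r$ that need not be smooth. Poorly conditioned data slow down first-order methods on this problem. Sun, Frangella, and Udell \cite{sfu} address this with \sapph{}, which runs proximal \texttt{SVRG} in the norm of an approximate Hessian. Their main result \cite[Theorem 4.1]{sfu} is a global linear rate in which quadratic regularity ratios take the place of the condition number.

When $r=0$, Johnson and Zhang \cite{jz} analyze \texttt{SVRG} by expanding a square and bounding the second moment of the stochastic gradient. A regularizer seems to block this argument, because the update is nonlinear and $\nabla L$ need not vanish at the minimizer $\ws$. The usual remedy is to apply the descent lemma between consecutive iterates. This produces an inner product between the gradient error and the \emph{new} iterate, which does not have mean zero and needs its own estimate.

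We avoid this detour. Subtract $\langle\nabla L(\ws),w\rangle$ from $L$ and add it to $r$. The objective and the iterates are unchanged, but the two terms now share the minimizer $\ws$. The gradient step therefore accounts for the suboptimality of the first term, and the proximal step for that of the second. No estimate has to link the two steps.

\subsection{Contributions}
\begin{enumerate}
\item We prove the global linear convergence of \sapph{} from the definitions (Theorem~\ref{thm:main}). The whole argument, including the expected smoothness bound that \cite{sfu} imports from \cite{promise}, is Appendix~\ref{app:main}.
\item The proof gives the Johnson--Zhang contraction factor for the composite objective, so the regularizer costs nothing in the constants (Remark~\ref{rem:sharp}).
\item We make explicit a condition on preconditioner updates that the original proof uses. We show that it cannot simply be dropped (Proposition~\ref{prop:counter}), and give a bound that holds without it (Corollary~\ref{cor:drift}). The main proof does not depend on these two results.
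\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states the assumptions and results. All proofs are in the appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $\preceq$ for the Loewner order. For $S\subseteq\{1,\dots,n\}$, a subscript $S$ denotes an average, as in $\ell_S=|S|^{-1}\sum_{i\in S}\ell_i$. The Bregman divergence of a differentiable function $\varphi$ is
\[
D_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle .
\]
It does not change when an affine function is added to $\varphi$. We call $\varphi$ \emph{$c$-smooth in the $P$-norm} if $D_\varphi(y,x)\le\frac c2\|y-x\|_P^2$ for all $x,y$. We assume $n\ge2$.

\section{Related Work}\label{sec:related}

\paragraph{Proofs in objective value.}
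Xiao and Zhang \cite{xz} extended \texttt{SVRG} to composite problems. They prove a lower bound on the objective in terms of the gradient mapping. They then control the correlated error term using an auxiliary full-gradient iterate and nonexpansiveness of the proximal map. Lemmas B.1--B.3 of \cite{sfu} carry this argument over to the preconditioned norm. A shorter route, used by Allen-Zhu and Yuan \cite{ay}, keeps the descent lemma and absorbs the error term by Young's inequality. The simplest proof of the Xiao--Zhang rate that we know is the recent exposition by Fareed and Lodhi \cite{fl}, which takes this route.

\paragraph{Proofs in distance.}
Centering the stochastic gradient at $\nabla L(\ws)$ is standard when the goal is to bound $\|w-\ws\|$. See the analysis of \texttt{SAGA} \cite{saga} and, closest to this paper, the framework of Gorbunov, Hanzely, and Richt\'arik \cite{ghr}, which includes \texttt{SVRG}. These arguments remove the proximal map by nonexpansiveness, which discards the value of the regularizer. We center in the same way, but use the standard proximal point inequality (see, e.g., \cite{guler}), which retains it.

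\paragraph{Preconditioning and minibatching.}
Liu, Feng, and Yin \cite{lfy} study proximal \texttt{SVRG} with a fixed preconditioner. Expected smoothness for minibatches is developed in \cite{gower}. Its preconditioned form, quadratic regularity, and Hessian dissimilarity come from \cite{promise,sketchy}. Lemma~\ref{lem:smooth} reproves what we need from these works by the usual argument.

\subsection{Comparison with earlier proofs}
Table~\ref{tab:compare} shows which steps disappear. Our ingredients are individually known, and the second-moment estimate is that of \cite{jz}. What we have not found elsewhere is the use of the recentered regularizer to carry the proof of \cite{jz} over to the composite objective gap.

\begin{table}[h]
\centering
\caption{Proofs of linear convergence in objective value. The last column is the stated step size range for $P=I$, batch size one, and $\beta$-smooth losses.}
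\label{tab:compare}
\small
\begin{tabular}{llll}
\toprule
\textbf{Proof} & \textbf{Descent estimate along the step} & \textbf{Correlated error term} & \textbf{Step size}\\
\midrule
\cite{xz,sfu} & Gradient mapping lemma & Auxiliary iterate & $\eta<1/(4\beta)$\\
\cite{fl} & Descent lemma & Splitting and Young's inequality & $\eta<1/(4\beta)$\\
This paper & Not needed & Does not arise & $\eta<1/(2\beta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{The \sapph{} Algorithm}\label{sec:alg}

Fix a step size $\eta>0$, an epoch length $m$, a batch size $b\in\{1,\dots,n\}$, a set $\mathcal U\ni0$ of update times, and a starting point $\hat w^{(0)}\in\operatorname{dom}r$. Epoch $s$ begins at $w_0=\hat w^{(s)}$ and does the following for $k=0,\dots,m-1$.
\begin{enumerate}
\item If $ms+k\in\mathcal U$, build a preconditioner $P_k$ at the current iterate. Otherwise let $P_k$ be the most recent one.
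\item Draw a fresh uniformly random subset $S$ of size $b$, and set
\[
v_k=\nabla\ell_S(w_k)-\nabla\ell_S(w_0)+\nabla L(w_0).
\]
\item Take the scaled proximal step
\begin{equation}\label{eq:step}
w_{k+1}=\operatorname*{arg\,min}_w\Big\{r(w)+\langle v_k,w\rangle+\tfrac1{2\eta}\|w-w_k\|_{P_k}^2\Big\}.
\end{equation}
\end{enumerate}
The next snapshot is $\hat w^{(s+1)}=\frac1m\sum_{k=1}^mw_k$. This is Option 1 of \cite{sfu}, the option treated in the proof of their Theorem 4.1. We claim no rate for the last-iterate option. As in that proof, \eqref{eq:step} is solved exactly.

The subsampled Newton (SSN) preconditioner at a point $u$ is $\nabla^2\ell_{S_H}(u)+\rho I$, where $S_H$ is a Hessian batch and $\rho>0$. The Nystr\"om variant replaces the first term by a positive semidefinite low-rank approximation. The only feature of these constructions that our convergence proof uses is $P\succeq\rho I$, so any other preconditioner with this lower bound is allowed.

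\section{Theory}\label{sec:theory}

\subsection{Quadratic Regularity}

\begin{definition}[Quadratic regularity \cite{promise}]
A convex $C^2$ function $\varphi$ is quadratically regular with constants $0<\gamma_\ell\le\gamma_u<\infty$ if, for all $u,x,y\in\R^p$,
\[
\frac{\gamma_\ell}2\|y-x\|^2_{\nabla^2\varphi(u)}\le D_\varphi(y,x)\le\frac{\gamma_u}2\|y-x\|^2_{\nabla^2\varphi(u)}.
\]
\end{definition}

If every $\ell_i$ is quadratically regular, then so is their average $L$. From now on $\gamma_\ell,\gamma_u$ are the constants of $L$, and $\gmax$ is the largest upper constant of the $\ell_i$. The quadratic regularity ratios are $\mathfrak q=\gamma_u/\gamma_\ell$ and $\mathfrak q_{\max}=\gmax/\gamma_\ell$.

\begin{definition}[Hessian dissimilarity \cite{sketchy}]
The dissimilarity $\tau=\tau_\star^\rho$ is the least number such that $\nabla^2\ell_i(u)+\rho I\preceq\tau(\nabla^2L(u)+\rho I)$ for all $i$ and $u$.
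\end{definition}

Convexity of the losses gives $\tau\le n$.

\subsection{Assumptions}

The first two assumptions are the hypotheses of \cite[Theorem 4.1]{sfu}.

\begin{ass}[Regularity]\label{ass:reg}
The function $r$ is proper, lower semicontinuous, and convex. Each $\ell_i$ is quadratically regular.
\end{ass}

\begin{ass}[Spectral approximation]\label{ass:spec}
For some $\zeta\in(0,1)$, every preconditioner $P$ and the point $u$ at which it was built satisfy $(1-\zeta)P\preceq\nabla^2L(u)\preceq(1+\zeta)P$.
\end{ass}

Together they make $L$ strongly convex, so \eqref{eq:rerm} has a unique minimizer $\ws$.

\begin{ass}[Updates within an epoch]\label{ass:mono}
In each epoch, $P_0\succeq P_1\succeq\dots\succeq P_{m-1}$.
\end{ass}

Assumption~\ref{ass:mono} holds whenever updates take place at the start of epochs, however rarely. It imposes no relation between different epochs. It is not listed in \cite{sfu}, but the proof of Lemma B.3 there uses it to cancel $\|w_{k+1}-\ws\|^2_{P_k}$ against $\|w_{k+1}-\ws\|^2_{P_{k+1}}$. We return to it in Section~\ref{sec:updates}.

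\subsection{Convergence of \sapph{}}

Set
\[
\theta=\frac{n-b}{b(n-1)}\in[0,1],\qquad
\LP=(1+\zeta)\big((1-\theta)\gamma_u+\theta\tau\gmax\big),\qquad
\mu=(1-\zeta)\gamma_\ell .
\]
Since $1-\theta=\frac{n(b-1)}{b(n-1)}$, this $\LP$ is the constant of \cite[Lemma 4.3]{sfu}. We abbreviate
\[
\Lambda=2\LP,\qquad a=2\eta\Lambda .
\]
The recentered losses and regularizer are
\[
f_i(w)=D_{\ell_i}(w,\ws),\qquad
f(w)=D_L(w,\ws),\qquad
h(w)=r(w)-r(\ws)+\langle\nabla L(\ws),w-\ws\rangle .
\]
All are convex and vanish at $\ws$, and $f$ is the average of the $f_i$. Convexity of the $\ell_i$ and the optimality condition $-\nabla L(\ws)\in\partial r(\ws)$ give
\begin{equation}\label{eq:split}
f_i\ge0,\qquad h\ge0,\qquad f+h=\Rc-\Rc(\ws).
\end{equation}

Our first lemma expresses the assumptions in the preconditioned norm.

\begin{lem}[Growth and expected smoothness]\label{lem:smooth}
Under Assumptions~\ref{ass:reg} and~\ref{ass:spec}, every preconditioner $P$ and every $w$ satisfy
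\begin{gather}
\mu\|w-\ws\|_P^2\le2f(w)\le\Lambda\|w-\ws\|_P^2,\label{eq:growth}\\
\E_S\|\nabla f_S(w)\|_{P^{-1}}^2\le2\Lambda f(w).\label{eq:es}
\end{gather}
\end{lem}
See Appendix~\ref{app:smooth} for the proof.

\begin{lem}[One inner iteration]\label{lem:step}
Let $\E_k$ denote expectation over the batch at step $k$, given the past and $P_k$. Under Assumptions~\ref{ass:reg} and~\ref{ass:spec},
\begin{equation}\label{eq:one}
\E_k\Big[\|w_{k+1}-\ws\|_{P_k}^2+2\eta h(w_{k+1})\Big]+2\eta(1-a)f(w_k)
\le\|w_k-\ws\|_{P_k}^2+2\eta af(w_0).
\end{equation}
\end{lem}
See Appendix~\ref{app:step} for the proof.

Lemma~\ref{lem:step} evaluates $f$ at the old iterate and $h$ at the new one. The proofs in Table~\ref{tab:compare} work to bring both parts of the objective to the same point at every step. That is unnecessary, because after summing over an epoch only $f(w_m)$ is missing, and the final squared distance bounds it.

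\subsubsection{Global linear convergence}

\begin{thm}[Global linear convergence]\label{thm:main}
Let Assumptions~\ref{ass:reg}--\ref{ass:mono} hold, and let $0<\eta<1/(4\LP)$. Then, for all $m\ge1$ and $s\ge0$,
\begin{equation}\label{eq:rate}
\E\big[\Rc(\hat w^{(s)})-\Rc(\ws)\big]\le\sigma^s\big(\Rc(\hat w^{(0)})-\Rc(\ws)\big),
\end{equation}
where
\[
\sigma=\frac1{(1-\zeta)\gamma_\ell\,\eta(1-4\eta\LP)m}+\frac{4\eta\LP}{1-4\eta\LP}.
\]
For $\eta=1/(16\LP)$ and $m=\lceil64\LP/\mu\rceil$ we have $\sigma\le2/3$. The expected gap is then at most $\epsilon$ once $s\ge3\log\big((\Rc(\hat w^{(0)})-\Rc(\ws))/\epsilon\big)$, and the number of stochastic gradient queries is
\begin{equation}\label{eq:cost}
\mathcal O\left(\left(n+\frac n{1-\zeta}\left(\frac{b-1}{n-1}\,\mathfrak q+\frac\tau n\,\frac{n-b}{n-1}\,\mathfrak q_{\max}\right)\right)\log\frac1\epsilon\right).
\end{equation}
\end{thm}
See Appendix~\ref{app:thm} for the proof.

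The factor in \cite[Theorem 4.1]{sfu} is $\sigma$ with its second term multiplied by $(m+1)/m$, so \eqref{eq:rate} implies that bound. As there, \eqref{eq:cost} treats the initial gap as a constant.

\begin{rem}[Sharper constants]\label{rem:sharp}
For any $\mu,\Lambda>0$ satisfying \eqref{eq:growth}--\eqref{eq:es} and any $\eta<1/(2\Lambda)$, the proof gives the factor
\[
\frac1{\mu\eta(1-2\eta\Lambda)m}+\frac{2\eta\Lambda}{1-2\eta\Lambda},
\]
which is the one obtained in \cite{jz} for $r=0$. We take $\Lambda=2\LP$ only because $\tau$ involves $\nabla^2L+\rho I$, whereas Assumption~\ref{ass:spec} bounds $\nabla^2L$. If also $\nabla^2L(u)+\rho I\preceq(1+\zeta)P$, the proof of Lemma~\ref{lem:smooth} gives $\Lambda=\LP$, and the step size range doubles. For $P=I$ and convex $\beta$-smooth losses it gives $\Lambda=\beta$.
\end{rem}

\subsubsection{Updates within an epoch}\label{sec:updates}

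Read literally, \cite[Theorem 4.1]{sfu} allows any update set $\mathcal U$. In that generality it is false, even for the SSN preconditioner and $r=0$.

\begin{prop}[Unrestricted updates]\label{prop:counter}
Let $K=10^5$, $p=2$, $n=4$, $b=1$, $r=0$, $\rho=1/K$, and $\eta=1/(384K)$. Rebuild the SSN preconditioner at every step. For every $m$ there are losses and a starting point such that:
\begin{enumerate}
\item Assumptions~\ref{ass:reg} and~\ref{ass:spec} hold with $\zeta=1/2$ and $\gamma_u=\gmax=1/\gamma_\ell=4K$. In particular, $\eta\le1/(16\LP)$.
\item The initial gap is $1/2$, while $\E[\Rc(\hat w^{(1)})-\Rc(\ws)]\to\infty$ as $m\to\infty$.
\end{enumerate}
\end{prop}
See Appendix~\ref{app:counter} for the proof.

For these instances the factor claimed in \cite{sfu} is below $2/3$ when $m$ is large, so some restriction on the updates is necessary. For a general schedule, our argument gives the following bound.

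\begin{coro}[Arbitrary schedules]\label{cor:drift}
Let Assumptions~\ref{ass:reg} and~\ref{ass:spec} hold, and let $0<\eta<1/(4\LP)$. If each epoch has at most $J$ updates at steps $k\ge1$, then \eqref{eq:rate} holds with $\kappa^J\sigma$ in place of $\sigma$, where $\kappa=\frac{1+\zeta}{1-\zeta}\mathfrak q$.
\end{coro}
See Appendix~\ref{app:drift} for the proof.

\section{Conclusion}
Recentering splits the objective gap into two nonnegative parts, one for the gradient step and one for the proximal step. Global linear convergence of \sapph{} then follows from the calculation used for unregularized \texttt{SVRG}. The preconditioner may be rebuilt freely between epochs, while rebuilding it at every inner step can destroy the guarantee.

\appendix

\section{Proofs for global linear convergence}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
Let $P$ be built at $u$. By Assumption~\ref{ass:spec} and $\rho I\preceq P$,
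\[
\nabla^2\ell_i(u)\preceq\tau(\nabla^2L(u)+\rho I)\preceq2\tau(1+\zeta)P .
\]
Quadratic regularity at $u$ therefore shows that, in the $P$-norm, each $f_i$ is $\beta'$-smooth and $f$ is $\beta$-smooth and $\mu$-strongly convex, where
\[
\beta=(1+\zeta)\gamma_u,\qquad\beta'=2\tau(1+\zeta)\gmax,\qquad(1-\theta)\beta+\theta\beta'\le\Lambda .
\]
The average $f$ is also $\beta'$-smooth, and $\min\{\beta,\beta'\}\le\Lambda$. Since $f(w)=D_f(w,\ws)$, this gives \eqref{eq:growth}.

If $\varphi\ge0$ is $c$-smooth in the $P$-norm, then
\[
0\le\varphi\big(w-c^{-1}P^{-1}\nabla\varphi(w)\big)\le\varphi(w)-\tfrac1{2c}\|\nabla\varphi(w)\|_{P^{-1}}^2 ,
\]
so $\|\nabla\varphi(w)\|_{P^{-1}}^2\le2c\varphi(w)$. This applies to $f$ and to each $f_i$. The batch contains a given index with probability $\frac bn$, and a given pair with probability $\frac{b(b-1)}{n(n-1)}$. Expanding the square gives
\begin{align*}
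\E_S\|\nabla f_S(w)\|_{P^{-1}}^2
&=(1-\theta)\|\nabla f(w)\|_{P^{-1}}^2+\frac\theta n\sum_{i=1}^n\|\nabla f_i(w)\|_{P^{-1}}^2\\
&\le2\big((1-\theta)\beta+\theta\beta'\big)f(w)\le2\Lambda f(w),
\end{align*}
which is \eqref{eq:es}.\qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
Write $P=P_k$, and set
\[
g=v_k-\nabla L(\ws)=\nabla f_S(w_k)-\big(\nabla f_S(w_0)-\nabla f(w_0)\big),\qquad y=w_k-\eta P^{-1}g .
\]

\emph{The proximal step.} The functions $r+\langle v_k,\cdot\rangle$ and $h+\langle g,\cdot\rangle$ differ by a constant. By \eqref{eq:step}, $w_{k+1}$ therefore minimizes $\Phi(w)=2\eta h(w)+\|w-y\|_P^2$. Strong convexity of $\Phi$ gives $\Phi(w_{k+1})+\|w_{k+1}-\ws\|_P^2\le\Phi(\ws)$. As $h(\ws)=0$, it follows that
\begin{equation}\label{eq:prox}
\|w_{k+1}-\ws\|_P^2+2\eta h(w_{k+1})\le\|y-\ws\|_P^2 .
\end{equation}

\emph{The gradient step.} We have $\E_kg=\nabla f(w_k)$. Since a variance is at most the corresponding second moment, \eqref{eq:es} gives
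\[
\E_k\|g\|_{P^{-1}}^2\le2\E_k\|\nabla f_S(w_k)\|_{P^{-1}}^2+2\E_k\|\nabla f_S(w_0)\|_{P^{-1}}^2\le4\Lambda\big(f(w_k)+f(w_0)\big).
\]
Convexity and $f(\ws)=0$ give $\langle\nabla f(w_k),w_k-\ws\rangle\ge f(w_k)$. Hence
\begin{align*}
\E_k\|y-\ws\|_P^2
&=\|w_k-\ws\|_P^2-2\eta\langle\nabla f(w_k),w_k-\ws\rangle+\eta^2\E_k\|g\|_{P^{-1}}^2\\
&\le\|w_k-\ws\|_P^2-2\eta(1-a)f(w_k)+2\eta af(w_0).
\end{align*}
Together with \eqref{eq:prox}, this is \eqref{eq:one}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
Here $a=4\eta\LP\in(0,1)$. Condition on the history before epoch $s$, and put $d_k=\|w_k-\ws\|_{P_k}^2$, with $P_m:=P_{m-1}$. By Assumption~\ref{ass:mono}, $d_{k+1}\le\|w_{k+1}-\ws\|_{P_k}^2$, so \eqref{eq:one} telescopes. Using $d_0\le2f(w_0)/\mu$ from \eqref{eq:growth}, we obtain
\begin{equation}\label{eq:sum}
\E\Big[d_m+2\eta\sum_{k=1}^mh(w_k)+2\eta(1-a)\sum_{k=0}^{m-1}f(w_k)\Big]\le\Big(\frac2\mu+2\eta am\Big)f(w_0).
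\end{equation}
Also by \eqref{eq:growth}, $d_m\ge2f(w_m)/\Lambda\ge2\eta f(w_m)$. Since $f,h\ge0$, the left side of \eqref{eq:sum} is at least $2\eta(1-a)\sum_{k=1}^m\E(f+h)(w_k)$. Jensen's inequality and \eqref{eq:split} now give
\[
\E\big[\Rc(\hat w^{(s+1)})-\Rc(\ws)\big]
\le\Big(\frac1{\mu\eta(1-a)m}+\frac a{1-a}\Big)f(w_0)
\le\sigma\big(\Rc(\hat w^{(s)})-\Rc(\ws)\big).
\]
Taking total expectations and iterating proves \eqref{eq:rate}.

For the stated $\eta$ and $m$ we have $a=1/4$, and each term of $\sigma$ is at most $1/3$. The bound on $s$ follows from $\log(3/2)>1/3$. One epoch makes $n+2mb\le3n+128\,b\LP/\mu$ queries, and
\[
\frac{b\LP}\mu=\frac{1+\zeta}{1-\zeta}\left(\frac{n(b-1)}{n-1}\,\mathfrak q+\tau\,\frac{n-b}{n-1}\,\mathfrak q_{\max}\right).
\]
This gives \eqref{eq:cost}.\qed

\section{Proofs for updates within an epoch}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
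We first describe an unstable recursion, and then construct losses on which \sapph{} follows it.

\emph{The recursion.} Let $M_1,\dots,M_4$ be the matrices
\[
\pm\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\pm\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
and let $H_i=I+\frac12M_i$. For uniform $i$ and any $x\in\R^2$, we have $\E M_i=0$ and $\E(M_ix)(M_ix)^\top=\frac12\|x\|^2I$. For $z\ne0$, let $P(z)$ be the symmetric matrix with eigenvalue $1$ along $z$ and eigenvalue $2/K$ on $z^\perp$. Fix a unit vector $w_0$, and set $P(0)=P(w_0)$. With independent uniform indices $i_k$, define
\begin{equation}\label{eq:rec}
w_{k+1}=w_k-\eta P(w_k)^{-1}\big(H_{i_k}(w_k-w_0)+w_0\big)=(1-\eta)w_k+\xi_k,
\end{equation}
where $\xi_k=-\frac\eta2P(w_k)^{-1}M_{i_k}(w_k-w_0)$. Then $\E_k\xi_k=0$, and
\[
\E_k\|\xi_k\|^2=\frac{\eta^2}8\operatorname{tr}\big(P(w_k)^{-2}\big)\|w_k-w_0\|^2\ge c\|w_k-w_0\|^2,
\qquad c:=\frac{(\eta K)^2}{32}=\frac1{32\cdot384^2}.
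\]
Let $V_k=\E\|w_k-\E w_k\|^2$. Since $\E\|w_k-w_0\|^2\ge V_k$,
\[
V_{k+1}=(1-\eta)^2V_k+\E\|\xi_k\|^2\ge(1-2\eta+c)V_k .
\]
Our choice of $K$ gives $c>2\eta$. Moreover $V_2>0$, because $w_1=(1-\eta)w_0\ne w_0$. Thus $V_k$ grows geometrically. Given the history before the last step, the only random part of $\hat w^{(1)}=\frac1m\sum_{k=1}^mw_k$ is $\xi_{m-1}/m$. Therefore
\begin{equation}\label{eq:blow}
\E\|\hat w^{(1)}\|^2\ge\frac{\E\|\xi_{m-1}\|^2}{m^2}\ge\frac{cV_{m-1}}{m^2}\longrightarrow\infty .
\end{equation}

\emph{The losses.} Fix $m$. Let $Z$ be the finite set consisting of $0$ and all possible values of $w_0,\dots,w_m$ in \eqref{eq:rec}. Choose $\delta>0$ so that the closed balls of radius $\delta$ about the points of $Z$ are disjoint.

We use a standard logarithmic cutoff. Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t\in(0,1)$, put $\chi(x)=\psi(t\log(\delta/\|x\|))$ and $\chi(0)=1$. Then $\chi$ is smooth, equals $1$ near $0$, and vanishes for $\|x\|\ge\delta$. By the chain rule,
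\begin{equation}\label{eq:cut}
\|x\|\,\|\nabla\chi(x)\|+\|x\|^2\|\nabla^2\chi(x)\|=\mathcal O(t)\quad\text{uniformly in }x.
\end{equation}
Let $B(z)=P(z)-\rho I$, which has eigenvalues $1-1/K$ and $1/K$. Define
\[
\ell_i(w)=\tfrac12w^\top H_iw+\tfrac12\sum_{z\in Z}\chi(w-z)\,(w-z)^\top\big(B(z)-H_i\big)(w-z).
\]
At every $z\in Z$,
\[
\ell_i(z)=\tfrac12z^\top H_iz,\qquad\nabla\ell_i(z)=H_iz,\qquad\nabla^2\ell_i(z)=B(z).
\]
So the SSN preconditioner at $z$ is $P(z)$ for every Hessian batch, and \sapph{} started at $w_0$ follows \eqref{eq:rec} throughout its first epoch. Since $\frac12P(z)\preceq B(z)\preceq P(z)$, this one-epoch run satisfies Assumption~\ref{ass:spec} with $\zeta=1/2$.

By \eqref{eq:cut}, at every point $\nabla^2\ell_i$ is within $\mathcal O(t)$ of a convex combination of $H_i$ and some $B(z)$. Such a combination has its spectrum in $[1/K,3/2]$. For small $t$ we therefore have
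\[
\tfrac1{2K}I\preceq\nabla^2\ell_i(w)\preceq2I\qquad\text{for all }w\text{ and }i.
\]
Hence the $\ell_i$ and $L$ are quadratically regular with constants $1/(4K)$ and $4K$. As $\tau\le4$ and $\theta=1$, we get $\LP\le24K$, which proves item 1.

Finally, $\nabla L(0)=0$, so $\ws=0$ and $\Rc(w_0)-\Rc(\ws)=1/2$. Strong convexity gives $\Rc(w)-\Rc(\ws)\ge\|w\|^2/(4K)$, and item 2 follows from \eqref{eq:blow}.\qed

\subsection{Proof of Corollary~\ref{cor:drift}}\label{app:drift}
For any two preconditioners $P$ and $P'$, Appendix~\ref{app:smooth} gives
\[
\mu\|w-\ws\|_{P'}^2\le2f(w)\le\beta\|w-\ws\|_P^2\qquad\text{for all }w.
\]
Thus $P'\preceq\kappa P$, since $\kappa=\beta/\mu$. Let $j_k$ count the updates at steps $1,\dots,\min\{k,m-1\}$ of the epoch, and put $\pi_k=\kappa^{-j_k}\in[\kappa^{-J},1]$. Then $\pi_{k+1}d_{k+1}\le\pi_k\|w_{k+1}-\ws\|_{P_k}^2$, so \eqref{eq:one} telescopes after multiplication by $\pi_k$. Bound the remaining weights below by $\kappa^{-J}$ on the left and above by $1$ on the right. This gives \eqref{eq:sum} with its right side multiplied by $\kappa^J$. The derivation of \eqref{eq:rate} then proceeds as in Appendix~\ref{app:thm}.\qed

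\end{document}
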